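# Varying *p* in the *p*-Laplacian: exponentially many partitions and a smoothed bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral partitioning with a hypergraph $p$-Laplacian leaves the exponent $p$ free, and it is common to try many values. We ask how many different partitions one hypergraph can yield in this way. It can yield all of them: for an explicit submodular hypergraph on $n$ vertices, the second $p$-eigenvector runs through all $2^{n-1}-1$ cuts as $p$ moves from $5/2$ to $3$. A weighted planar graph yields $2^{n-2}$ cuts within any prescribed interval of exponents, and an unweighted planar graph yields $2^{\Omega(\sqrt n)}$ cuts near $p=1$. In the other direction, after random edges of total weight at most $\sigma$ are added, the expected number of 2-means cuts is at most a polynomial times $\sigma^{-1/2}$. This power of $\sigma$ is optimal. Consequently, choosing $p$ takes linearly many labels in the worst case and logarithmically many after perturbation.

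**Keywords** Spectral clustering · Hypergraph $p$-Laplacian · Solution path · Smoothed analysis

## 1 Introduction

Spectral clustering divides a graph by thresholding the second eigenvector of its Laplacian. Bühler and Hein (2009) replaced the Laplacian by the $p$-Laplacian, and Hein et al. (2013) and Li and Milenkovic (2018) carried the idea to hypergraphs. Saito and Herbster (2023) placed the star, clique, total variation and submodular constructions (STAR, CLIQUE, TV and SUB) in one framework, with an algorithm that accepts every $p>1$.

In their experiments the exponent is a tuning parameter, and its effect is irregular. For STAR on one dataset, the errors at $p=1.1,\,1.5,\,2,\,2.5$ are $0.25,\,0.43,\,0.25,\,0.43$ (their Table 5). They also ask for a toy dataset on which some exponent succeeds and $p=2$ fails. Behind both lies a more basic question.

> How many different partitions of one hypergraph can be obtained by changing $p$ alone?

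One might expect few. There is a single real parameter, the weights are fixed, and the second eigenvalue of a graph is locally Lipschitz in $p$ (Zhang, 2021). We know of no earlier nontrivial bound in either direction. Table 1 gives our answer. We count a cut only when it comes from a unique eigenvector, so the lower bounds do not arise from ties between eigenvectors.

**Table 1** Number of cuts of $n$ vertices obtained by varying $p$. The smallest vertex carries a fraction $\mu_*$ of the total vertex weight.

| Instance | Range of $p$ | Number of cuts |
|---|---|---|
| SUB, one edge | $(5/2,3)$ | all $2^{n-1}-1$ |
| Weighted planar graph | any interval | $\ge 2^{n-2}$ |
| Unweighted planar graph | near $1$ | $\ge 2^{(1/4-o(1))\sqrt n}$ |
| TV, two edges, generic weights | $(3/2,7)$ | $\ge(1-o(1))2^{n-3}$ |
| Any hypergraph plus random edges | any interval | $\le\mathrm{poly}(n,1/\mu_*)\,\sigma^{-1/2}$ on average |

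This work makes four contributions.

1. We determine the maximum number of cuts exactly for SUB, and within a factor of two for STAR, CLIQUE, TV and ordinary graphs.
2. We show that the number is superpolynomial even for simple unweighted graphs, under both standard normalizations.
3. We prove a polynomial smoothed bound for all four Laplacians, with the optimal dependence on the size of the perturbation.
4. We derive bounds on the number of labels needed to choose $p$.

*The proofs are collected in the appendix.*

## 2 Preliminaries

This section fixes the energies, the eigenvectors and the rounding rules.

### 2.1 Hypergraph energies

Let $G=(V,E,w,\mu)$ be a hypergraph with $n\ge2$ vertices and positive edge and vertex weights. We use the variable $f=\mu^{-1/p}\psi$, where $\psi$ is the variable of Saito and Herbster (2023). Throughout,

$$q=\frac1{p-1},\qquad \xi_p(t)=|t|^{p-1}\operatorname{sgn}t,\qquad \|f\|_p^p=\sum_v\mu(v)|f(v)|^p .$$

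An *interval* is a nonempty open interval whose closure is a compact subset of $(1,\infty)$. We put $\Omega=\{f:\min f=0,\ \max f=1\}$.

We consider energies of the form

$$S_p(f)=\sum_j\omega_j\,g_j(f)^p. \tag{1}$$

The sum is finite and $\omega_j>0$. Each $g_j\ge0$ is continuous, does not depend on $p$, and satisfies $g_j(af+c)=|a|g_j(f)$ for real $a,c$. The four Laplacians have this form, with the following contributions from an edge $e$.

- **TV:** $w(e)(\max_ef-\min_ef)^p$.
- **SUB:** $w(e)\hat F_e(f)^p$, where $\hat F_e$ is the Lovász extension of a symmetric submodular function on $e$ with $F_e(\emptyset)=0$.
- **STAR and CLIQUE:** $w(e)c_{|e|}\sum_{v\in e}\big|\sum_{u\in e}(f(u)-f(v))\big|^p$, where $c_{|e|}$ depends on the variant.

On ordinary graphs, all four reduce to a constant multiple of $\sum_{uv\in E}w(uv)|f(u)-f(v)|^p$. Hence a lower bound for graphs applies to each of them.

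### 2.2 Second eigenvectors and their cuts

For nonconstant $f$, let

$$\operatorname{var}_p(f)=\min_{c\in\mathbb R}\|f-c\|_p^p,\qquad Q_p(f)=\frac{S_p(f)}{\operatorname{var}_p(f)},\qquad \lambda_2=\min_f Q_p(f).$$

We call $f$ *centered* if $\sum_v\mu(v)\xi_p(f(v))=0$. By convexity, this holds exactly when $\operatorname{var}_p(f)=\|f\|_p^p$. We take the usual variational description of the second eigenvector as its definition (Bühler and Hein, 2009; Saito and Herbster, 2023, Theorem 14).

**Definition 1** A *second $p$-eigenvector* is a centered minimizer of $Q_p$. It is *unique* if it is unique up to a scalar factor.

A *cut* is an unordered pair $\{A,\bar A\}$ of nonempty complementary sets. If $f$ has no zero entries, its *sign cut* separates its positive entries from its negative ones. A *2-means cut* of $f$ minimizes the sum of the squared distances from the entries to the means of their sides. This is the objective that Saito and Herbster use to choose a threshold. Finally, a cut is *$\gamma$-separated* by $f$ if

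$$\operatorname{gap}(f,A):=\frac{\max\{\min_Af-\max_{\bar A}f,\ \min_{\bar A}f-\max_Af\}}{\max f-\min f}>\gamma .$$

**Definition 2** A cut *appears in $I$* as a sign cut if, for some $p\in I$, the second $p$-eigenvector is unique and has this sign cut. We use the same term for 2-means cuts and $\gamma$-separated cuts.

A 2-means cut is always separated.

**Lemma 3** *Every 2-means cut of a nonconstant vector has gap at least $n^{-3/2}/4$.*

## 3 Partitions obtained by varying *p*

This section gives the lower bounds. We say that weights have *distinct subset sums* if different subsets have different total weights. Almost all weights have this property.

### 3.1 Every cut from one hyperedge

**Theorem 4** *Let $\mu$ have distinct subset sums, with $\mu(V)=1$. Consider SUB with the single edge $V$ and*

$$F(A)=\big(\mu(A)\mu(\bar A)\big)^{1/3}.$$

*For every cut $\{A,\bar A\}$ there is $p\in(5/2,3)$ at which the second $p$-eigenvector is unique and is constant on $A$ and on $\bar A$.*

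These eigenvectors take two values, so all threshold rules agree on them. The proof produces the cuts in order of decreasing balance. If $\mu(v)$ is proportional to $2^v$, the indicator of the lighter side counts down in binary as $p$ increases.

### 3.2 Half of all cuts from a planar graph

The same behavior occurs for ordinary graphs, in an arbitrarily short range of exponents. Below, $\lambda_3$ is the third variational eigenvalue. It is the min-max of $S_p(f)/\|f\|_p^p$ over symmetric compact sets of Krasnoselskii genus at least three.

**Theorem 5** *For every interval $I$ there is $\gamma>0$ with the following property. For each $n\ge3$ there is a connected weighted planar graph on $n$ vertices, with $\min_v\mu(v)\ge\gamma\mu(V)/n$, and with two vertices $a,b$ such that:*

1. *Each of the $2^{n-2}$ cuts separating $a$ from $b$ appears in $I$ as a sign cut. At the corresponding exponent, the cut is $\gamma$-separated and $\lambda_3\ge(1+\gamma)\lambda_2$.*
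2. *At least $(1-o(1))2^{n-2}$ cuts appear in $I$ as 2-means cuts.*

On this graph, every labeling agrees with the sign cut at some $p\in I$, except possibly at one vertex. For instance, $I$ may be $(2,\,2.001)$. Since $\gamma$ is independent of $n$, neither a small margin nor a closing spectral gap is responsible.

The proof rests on the following certificate of global optimality.

**Lemma 6** *Let $\mathcal F$ be a set of nonconstant vectors such that every nonconstant vector equals $af+c$ for some $f\in\mathcal F$ and $a,c\in\mathbb R$. Suppose that $\lambda>0$ and that $S_p(f)\ge\lambda\|f\|_p^p$ on $\mathcal F$. Let $\mathcal F_0$ consist of the centered members of $\mathcal F$ that give equality. If $\mathcal F_0\neq\emptyset$, then $\lambda_2=\lambda$, and the second $p$-eigenvectors are the nonzero multiples of the members of $\mathcal F_0$.*

We apply it with $f(a)$ and $f(b)$ fixed. The function $S_p-\lambda\|\cdot\|_p^p$ then splits into one term for each remaining vertex. For $p\ne2$, each term can have two global minimizers of opposite signs, so that $2^{n-2}$ vectors give equality. Only the centering equation distinguishes them. It is a subset-sum equation, and its target passes through every subset sum as $p$ varies.

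### 3.3 Unweighted graphs

The preceding examples use weights with many binary digits. Such weights are not needed for superpolynomial growth.

**Theorem 7** *For every sufficiently large even $N$ there is a connected simple planar graph with $n=16N^2$ vertices and unit edge weights for which the following holds. Both for $\mu\equiv1$ and for $\mu$ equal to the degree, at least $\binom N{N/2}$ bisections appear in $(1,1+1/N)$, simultaneously as sign cuts and as 2-means cuts.*

## 4 Partitions after a random perturbation

This section shows that a faint random graph removes the exponential behavior.

### 4.1 A smoothed upper bound

We normalize so that $\mu(V)=1$, $\sum_j\omega_j\le1$, and $g_j\le1$ on $\Omega$. This can be done by multiplying all $\mu(v)$, all $\omega_j$ and all $g_j$ by three constants, which changes no eigenvector. Let $\mu_*=\min_v\mu(v)$. For $\sigma\in(0,1)$, the *$\sigma$-perturbation* of $S_p$ is

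$$S^z_p(f)=S_p(f)+\sum_{\{u,v\}}z_{uv}|f(u)-f(v)|^p .$$

The sum runs over all pairs of vertices, and the $z_{uv}$ are independent and uniform on $[0,\sigma/n^2]$. The same $z$ is used for every $p$.

On $\Omega$ we have $0\le S_p^z-S_p\le\sigma$ and

$$2^{1-p}\mu_*\le\operatorname{var}_p(f)\le1. \tag{2}$$

Hence every second $p$-eigenvector $f$ of the perturbed energy is nearly optimal for the original one:

$$Q_p(f)\le\lambda_2+2^{p-1}\sigma/\mu_* . \tag{3}$$

**Theorem 8** *Consider the $\sigma$-perturbation of any normalized energy (1). Almost surely, its second $p$-eigenvector is unique for every rational $p>1$. For every interval $I$ and every $\gamma\in(0,1)$, the expected number of $\gamma$-separated cuts that appear in $I$ is at most*

$$C_I\,n^4\mu_*^{-3}\gamma^{-1}\sigma^{-1/2},$$

*where $C_I$ depends only on $I$. In particular, the expected number of 2-means cuts that appear in $I$ is at most $5C_I\,n^{11/2}\mu_*^{-3}\sigma^{-1/2}$.*

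The bound does not involve the number or the sizes of the hyperedges. The idea is that the derivatives of $\lambda_2$ in $z$ determine the eigenvector, so the mixed derivatives in $p$ and $z$ control its motion. After a quadratic is subtracted, $\lambda_2$ is concave in these variables. Its mixed derivatives are then controlled by its pure second derivatives, which can be integrated.

### 4.2 Sharpness

The power of $\sigma$ cannot be improved.

**Proposition 9** *There is a constant $C$ such that, for every odd $n\ge3$, some instance of Theorem 4 with $\mu_*\ge1/(n+1)$ has the following property. If $\sigma\le n^{-C}4^{-n}$, then almost surely every cut appears in $(5/2,3)$ for the $\sigma$-perturbation, as a $\tfrac12$-separated 2-means cut.*

Thus Theorem 8 fails with $\sigma^{-\alpha}$ for any $\alpha<1/2$, whatever polynomial multiplies it. It is also essential that the perturbation adds edges.

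**Proposition 10** *Consider TV with two edges, $V\setminus\{b\}$ of weight $w_1\in[n/16,n/8]$ and $\{a,b\}$ of weight $w_2\in[1,2]$. Let the vertex weights lie in $[1,2]$ and have distinct subset sums. Then at least $(1-o(1))2^{n-3}$ cuts appear in $(3/2,7)$ as $(2n^2)^{-1}$-separated sign cuts.*

For TV, therefore, exponentially many cuts survive noise of constant relative size in all the existing weights.

## 5 Choosing *p* from labels

This section applies the bounds to parameter selection. Fix an unknown labeling of $V$ by $\pm1$. The *error* of a cut is the fraction of misclassified vertices, under the better of its two orientations. A *selection rule* sees the hypergraph and the labels of $k$ independent uniformly random vertices. It returns a 2-means cut that appears in an interval $I$.

**Corollary 11**

1. *On the graphs of Theorem 5, for every selection rule with $k\le n/2$, there is a labeling on which the rule has expected error at least $1/4-o(1)$, although some $p\in I$ gives error at most $1/n$.*
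2. *Consider the $\sigma$-perturbation of any normalized energy (1), and let $\varepsilon,\delta\in(0,1)$. If $k\ge C'_I\,\varepsilon^{-2}\log\frac1{\mu_*\sigma\delta}$, then with probability at least $1-\delta$, the rule that minimizes the error on the sample comes within $\varepsilon$ of the best 2-means cut that appears in $I$.*

A small error at the best exponent is therefore, in the worst case, no evidence that the hypergraph is related to the labels. This concerns unrestricted tuning. It does not apply to a short grid fixed in advance, such as the twenty exponents used by Saito and Herbster (2023).

## 6 Related work

This section compares our results with the closest earlier work.

One line of work studies how eigenvalues depend on $p$. Amghibech (2003) proved a monotonicity property of the rescaled second eigenvalue. Zhang (2021) proved monotonicity and Lipschitz continuity results for all variational eigenvalues; see also Deidda et al. (2025). For the cuts themselves, Bühler and Hein (2009) showed that the best threshold cut approaches the Cheeger optimum as $p\to1$. For a related problem, Borba et al. (2016) remarked that different exponents may lead to different cuts. These results do not count the cuts.

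A second line counts eigenpairs at a fixed exponent. Amghibech (2003) found more eigenvalues than vertices on complete graphs, and Colbrook (2026) studies the finiteness and exponential growth of the full spectrum. Those counts range over all critical points. Each vector that we count is the unique global minimizer of $Q_p$ at its exponent.

A third line concerns solution paths. Exponentially long paths are known for support vector machines (Gärtner et al., 2012) and the Lasso (Mairal and Yu, 2012). Li and Singer (2018) bounded the Lasso path polynomially in the smoothed model of Spielman and Teng (2004). Our pairing of worst-case and smoothed bounds follows this pattern. Those problems are convex and have piecewise linear paths, whereas ours is nonconvex and its minimizer can jump. Balcan and Sharma (2021) proved a linear lower bound on the pseudo-dimension of tuning a kernel bandwidth in semi-supervised learning. There the parameter changes the graph itself.

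We also borrow three tools. The level-set inequality in the proof of Theorem 4 is the exact-relaxation argument of Hein and Setzer (2011). The elimination of pendant vertices is the recursion used for trees by Deidda et al. (2023). Lemma 3 uses Hartigan's single-point test, whose separating effect was observed by Telgarsky and Vattani (2010).

## 7 Conclusion

We have shown that the exponent of a $p$-Laplacian can select every cut of a hypergraph and more than half of the cuts of a planar graph. A faint random graph reduces the number of separated cuts to a polynomial.

Several questions remain open. For graphs, the exact maximum lies between $2^{n-2}$ and $2^{n-1}-1$. Our unweighted examples need $p$ close to $1$, and we do not know what happens for unweighted graphs in a fixed interval. Theorem 8 does not count sign cuts or Cheeger threshold cuts with arbitrarily small gaps. Finally, our results concern exact minimizers, and the local minimizers returned by gradient methods may behave differently.

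## Appendix

### Proof of lemma 3

We may assume $f\in\Omega$. Let $\{A,B\}$ be a 2-means cut with means $\alpha\le\beta$, and put $d=\beta-\alpha$. Its cost is the total sum of squares minus $|A||B|d^2/n$. Some entry is at distance at least $1/2$ from the overall mean, and isolating that entry makes the subtracted term at least $1/4$. By optimality, $d\ge n^{-1/2}$.

Let $v\in A$. If $|A|\ge2$, moving $v$ to $B$ cannot lower the cost, so

$$\tfrac{|A|}{|A|-1}(f(v)-\alpha)^2\le\tfrac{|B|}{|B|+1}(f(v)-\beta)^2 .$$

Thus $(f(v)-\alpha)^2\le(1-1/n)(f(v)-\beta)^2$, which also holds if $|A|=1$. It follows that $|f(v)-\beta|\ge d/2$, and then that

$$2d\Big(\frac{\alpha+\beta}2-f(v)\Big)=(f(v)-\beta)^2-(f(v)-\alpha)^2\ge\frac{d^2}{4n}.$$

The symmetric estimate holds on $B$. Hence the gap is at least $d/(4n)$. ∎

### Proof of theorem 4

The function $F$ is symmetric. It is submodular because it is a concave function of $\mu(A)$.

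We first reduce to indicators. Let $\nu=\operatorname{var}_p^{1/p}$, which is a seminorm, and let $\kappa$ be the minimum of $F(A)/\nu(\mathbf 1_A)$ over all cuts. Each $f\in\Omega$ is a convex combination $\sum_j\delta_j\mathbf 1_{A_j}$, with all $\delta_j>0$, of indicators of nested nonempty proper subsets. Since $\hat F(f)=\sum_j\delta_jF(A_j)$,

$$\hat F(f)-\kappa\nu(f)\ge\sum_j\delta_j\big(F(A_j)-\kappa\nu(\mathbf 1_{A_j})\big)\ge0. \tag{4}$$

Hence $\lambda_2=\kappa^p$. If only one cut $\{A,\bar A\}$ attains $\kappa$, then the only minimizers of $Q_p$ in $\Omega$ are $\mathbf 1_A$ and $\mathbf 1_{\bar A}$.

Define $x_A$ by $\tanh x_A=|\mu(A)-\mu(\bar A)|$. These numbers are positive, and different cuts have different values. With $\alpha=\mu(A)$, minimization over the centering constant gives

$$\operatorname{var}_p(\mathbf 1_A)=\frac{\alpha(1-\alpha)}{(\alpha^q+(1-\alpha)^q)^{p-1}}.$$

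Since $\{\alpha,1-\alpha\}=\{e^{\pm x_A}/(2\cosh x_A)\}$, we obtain $\log Q_p(\mathbf 1_A)=\Psi_p(x_A)$, where

$$\Psi_p(x)=\Big(1-\frac{2p}3\Big)\log(2\cosh x)+(p-1)\log(2\cosh qx).$$

Put $\rho_q(x)=\tanh(qx)/\tanh x$. Then

$$\Psi_p'(x)=\Big(\rho_q(x)-\frac{2p}3+1\Big)\tanh x,\qquad (\log\rho_q)'(x)=\frac{2(q\sinh2x-\sinh2qx)}{\sinh2x\,\sinh2qx}. \tag{5}$$

For $q<1$, the power series of $\sinh$ shows that the last numerator is at least $\frac83q(1-q^2)x^3$. So $\rho_q$ increases strictly from $q$ to $1$ on $(0,\infty)$.

Fix a cut $\{A,\bar A\}$. The quantity $\rho_q(x_A)-2p/3+1$ decreases in $p$. It is positive at $p=5/2$, where $q=2/3$, and negative at $p=3$. At its zero, (5) shows that $x_A$ is the strict global minimizer of $\Psi_p$ on $(0,\infty)$. This proves the theorem. The zero increases with $x_A$, which gives the order of the cuts stated in Sect. 3.1. ∎

### Proof of lemma 6

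On $\mathcal F$ we have $S_p(f)\ge\lambda\|f\|_p^p\ge\lambda\operatorname{var}_p(f)$, with equality throughout exactly on $\mathcal F_0$. The quotient $Q_p$ is invariant under $f\mapsto af+c$ for $a\ne0$. If $f$ is centered, then $af+c$ is centered only for $c=0$. ∎

### Proof of theorem 5

Choose $p_1<p_0<p_2$ with $[p_1,p_2]\subset I\setminus\{2\}$, and let $N=n-2$. The graph has vertices $a,b,v_1,\dots,v_N$ and weights

$$\mu(a)=M,\quad\mu(b)=1,\quad\mu(v_i)=m_i,$$
$$w(ab)=1-\varepsilon,\quad w(av_i)=m_i,\quad w(bv_i)=\beta m_i/M .$$

It has no other edges, so it is planar. Here $\beta=\varepsilon^{2-p_0}\ne1$. The $m_i$ are proportional to $2^N+2^{i-1}$ and sum to $\delta$. They have distinct subset sums and are at least $\delta/(2N)$. We choose $\varepsilon\in(0,1)$, $M$ and $\delta$ in this order, depending only on $I$.

If $f(a)=1$ and $f(b)=-y<0$, then

$$S_p(f)-\lambda\|f\|_p^p=(1-\varepsilon)(1+y)^p-\lambda(M+y^p)+\sum_im_i\,\phi(f(v_i)), \tag{6}$$

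where

$$\phi(t)=|t-1|^p+\frac\beta M|t+y|^p-\lambda|t|^p .$$

For $\lambda<1$, the function $\phi$ is coercive, locally uniformly in $(p,y,\lambda)$. Hence the minima $\phi_\pm=\min_{\pm t\ge0}\phi(t)$ are continuous in these parameters.

**Lemma 12** *Let $p\neq2$, $y>0$ and $\lambda<1$. If $\max(\phi_+,\phi_-)<\phi(0)$, then the minima $\phi_\pm$ are attained at unique points $t_-<0<t_+$, which depend continuously on $(p,y,\lambda)$.*

*Proof* A point $t\neq0$ is critical exactly when $h(1/t)=\lambda$, where

$$h(u)=\xi_p(1-u)+\frac\beta M\xi_p(1+yu).$$

The equation $h'(u)=0$ has the form $|1-u|=c|1+yu|$ with $c>0$, so it has at most two solutions. For $p<2$, the function $h$ is not differentiable at $1$ and $-1/y$, but it is strictly monotone near both points. Thus $h$ has at most two local extrema, and $\phi$ has at most three nonzero critical points.

Each open half-line contains a minimizer of $\phi$ on that half-line. Two minimizers on the same side would have another critical point between them, giving four in total. This proves uniqueness. Continuity follows from uniqueness and coercivity. ∎

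**Step 1: the lower minimum changes sides.** Define

$$\Lambda(p,y)=\frac{(1-\varepsilon)(1+y)^p}{M+y^p},$$

and consider the curve $y=M^q$, $\lambda=\Lambda(p,M^q)=(1-\varepsilon)(1+M^{-q})^{p-1}$ for $p\in[p_1,p_2]$. On this curve, as $M\to\infty$, the function $\phi(t)-\beta y^p/M$ converges locally uniformly in $(p,t)$ to

$$\bar\phi(t)=|t-1|^p-|t|^p+\varepsilon|t|^p+p\beta t .$$

By convexity it is also at least $|t-1|^p+p\beta t-\lambda|t|^p$. Hence the half-line minimizers stay bounded, and $\phi_+-\phi_-\to\bar\phi_+-\bar\phi_-$.

Put $B=\varepsilon^{p-p_0}$. We have $\bar\phi(t)\ge\varepsilon t^p-pt^{p-1}$ for $t\ge0$, and $\bar\phi(t)\ge\varepsilon|t|^p-p\beta|t|$ for $t\le0$. We minimize these lower bounds, and we evaluate $\bar\phi$ at $\pm1/\varepsilon$. As $\varepsilon\to0$, this gives

$$-(p-1)^{p-1}\le\varepsilon^{p-1}\bar\phi_+\le1-p+pB+o(1),$$
$$-(p-1)B^{q+1}\le\varepsilon^{p-1}\bar\phi_-\le1+p-pB+o(1).$$

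At $p_1$ we have $B\to\infty$, so $\bar\phi_+>\bar\phi_-$ for small $\varepsilon$. At $p_2$ we have $B\to0$, so $\bar\phi_+<\bar\phi_-$. Fix such an $\varepsilon$. Then fix $M$ so large that, on the curve,

- $\phi_+-\phi_-$ is positive at $p_1$ and negative at $p_2$;
- $0<\lambda<1-\varepsilon/2$;
- all half-line minimizers exceed $-y$.

**Step 2: a region with two minima.** On the curve, $\phi'(0)=p(\beta-1)\ne0$. By compactness there is $\eta_0>0$ such that $\min(\phi_+,\phi_-)\le\phi(0)-2\eta_0$ along the curve, and $|\phi_+-\phi_-|>\eta_0$ at its ends. Choose a subinterval $[p_3,p_4]$ on which $\phi_+-\phi_-$ goes from $\eta_0$ to $-\eta_0$ while staying in $[-\eta_0,\eta_0]$. The hypothesis of Lemma 12 holds on this part of the curve.

Now consider the box of triples $(p,u,s)\in[p_3,p_4]\times[-\eta,\eta]^2$, with

$$y=M^q+u,\qquad\lambda=\Lambda(p,y)+s .$$

For small $\eta>0$, Lemma 12 applies throughout the box, and we have $0<\lambda<1-\varepsilon/2$ and $-y<t_-$. Moreover, $\phi_+-\phi_-$ is positive on the face $p=p_3$ and negative on the face $p=p_4$.

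**Step 3: reaching every subset sum.** For $\theta\in[0,1]$, consider the equations

$$\phi_+-\phi_-=0, \tag{7}$$
$$M-y^{p-1}+\delta\big(\theta\xi_p(t_+)+(1-\theta)\xi_p(t_-)\big)=0, \tag{8}$$
$$-s(M+y^p)+\delta\phi_+=0. \tag{9}$$

Fix $\delta>0$ so small that, for all $\theta$, the left side of (8) has opposite signs on the faces $u=\pm\eta$, and that of (9) has opposite signs on the faces $s=\pm\eta$. The Poincaré–Miranda theorem states that a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $i$, its $i$-th component has opposite signs on the $i$-th pair of faces (Kulpa, 1997). So (7)–(9) have a solution in the box for every $\theta$.

**Step 4: the eigenvector.** Given $T\subseteq\{v_1,\dots,v_N\}$, take a solution with $\theta=\mu(T)/\delta$. Let $\mathcal F$ consist of the vectors with $(f(a),f(b))=(1,-y)$ and the nonzero vectors with $f(a)=f(b)=0$. For the second kind,

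$$S_p(f)=(1+\beta/M)\|f\|_p^p>\lambda\|f\|_p^p. \tag{10}$$

For the first kind, (6), (7) and (9) give $S_p(f)\ge\lambda\|f\|_p^p$, with equality exactly when every $f(v_i)$ lies in $\{t_-,t_+\}$. By (8), such a vector is centered exactly when $\{v_i:f(v_i)=t_+\}$ has weight $\mu(T)$. This set must then be $T$. By Lemma 6, the second $p$-eigenvector is unique, and one side of its sign cut is $T\cup\{a\}$.

The box is compact and independent of $n$, so the gap of this cut has a positive lower bound depending only on $I$. The odd map $f\mapsto(f(a),f(b))$ vanishes somewhere on every set of genus at least three. Hence (10) gives $\lambda_3\ge1$, whereas $\lambda_2<1-\varepsilon/2$. This proves part 1.

**Step 5: 2-means cuts.** The sign cut has cost at most $(1-t_+)^2+(y+t_-)^2$. By Lemma 3, a 2-means cut is a threshold cut. If it keeps $t_+$ and $t_-$ on one side, its cost is at least $\frac12\min(|T|,N-|T|)(t_+-t_-)^2$.

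Suppose that $\min(|T|,N-|T|)$ exceeds a suitable constant depending only on $I$. Then every 2-means cut separates $t_+$ from $t_-$. Since $-y<t_-$, its side not containing $b$ is $T$ or $T\cup\{a\}$. All but $n^{O(1)}$ sets $T$ satisfy this condition, which proves part 2. ∎

### Proof of theorem 7

We first record how to eliminate a pendant vertex.

**Lemma 13** *Let $m,w,\lambda>0$ and $\tau=(\lambda m/w)^q<1$, and put $\Phi(m)=m(1-\tau)^{1-p}$. Then*

$$\min_y\big(w|y-t|^p-\lambda m|y|^p\big)=-\lambda\Phi(m)|t|^p .$$

*The only minimizer is $y=t/(1-\tau)$, and it satisfies $m\xi_p(y)=\Phi(m)\xi_p(t)$.*

*Proof* The function is coercive, and its critical point equation is $y-t=\tau y$. Substitution gives the rest. ∎

Thus minimizing over a pendant vertex of weight $m$ adds $\Phi(m)$ to the weight of its neighbor. This holds both in $S_p-\lambda\|\cdot\|_p^p$ and in the centering equation.

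**The graph.** Start with the complete bipartite graph on $\{a,b\}$ and $\{v_1,\dots,v_N\}$, and put $K=4N$. To attach a *$k$-broom* to a vertex, give it a new neighbor that carries $k-1$ leaves. Attach an $(i+1)$-broom to $v_i$, one $(K+1)$-broom to $a$, and two $K$-brooms to $b$. Then attach leaves directly to these roots until the tree rooted at each $v_i$ has $4N$ vertices, and the trees rooted at $a$ and $b$ have $6N^2$ vertices each. The graph is simple and planar, and it has $16N^2$ vertices.

Let $\rho=1$ if $\mu\equiv1$, and $\rho=2$ if $\mu$ is the degree. A $k$-broom has total weight $\nu_k=k$ or $\nu_k=2k-1$, respectively. The tree at each $v_i$ has weight $4\rho N$. The trees at $a$ and $b$ have the same weight $M=(6+o(1))\rho N^2$.

We restrict $(p,\lambda)$ by

$$r:=q+1\in[2N,4N],\qquad x:=4\rho N\lambda\in[1/3,2/3].$$

Then $1<p<1+1/N$. All estimates below are uniform on this range as $N\to\infty$.

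**Eliminating the trees.** For $w=1$ and $\lambda m\le3/4$, we have

$$\Phi(m)=m+(1+o(1))(p-1)\lambda^qm^r .$$

Put $\varepsilon_k=(p-1)\lambda^q\nu_k^r$. Eliminating the leaves changes the weight of a broom center to $\nu_k(1+O((p-1)\lambda^q))$, whose $r$-th power is $(1+o(1))\nu_k^r$. The excesses $\Phi(1)-1$ of all the leaves sum to $O(N^2(p-1)\lambda^q)=o(\varepsilon_2)$. After we also eliminate the broom centers, the roots have weights

$$m_i=4\rho N+(1+o(1))\varepsilon_{i+1},\quad m_a=M+(1+o(1))\varepsilon_{K+1},\quad m_b=M+(2+o(1))\varepsilon_K .$$

The optimal value at each eliminated vertex is $1+o(1)$ times the value at its root. From the definition of $\varepsilon_k$,

$$\frac{\varepsilon_{k+1}}{\varepsilon_k}\ge4\ \ (k\le N),\qquad \varepsilon_{N+1}=o(\varepsilon_K),\qquad\frac{\varepsilon_{K+1}}{\varepsilon_K}=e^{r/K}+o(1),\qquad\varepsilon_{K+1}=o(1). \tag{11}$$

**The remaining vertices.** Let $\mathcal F$ consist of the vectors with $(f(a),f(b))=(1,-1)$ and the nonzero vectors with $f(a)=f(b)=0$. For the second kind,

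$$S_p(f)-\lambda\|f\|_p^p\ge\sum_i(2-\lambda m_i)|f(v_i)|^p\ge0,$$

and equality throughout would force $f=0$. For the first kind, elimination leaves

$$\sum_i\phi_{\lambda m_i}(f(v_i))-\lambda(m_a+m_b),\qquad\phi_u(t)=|t-1|^p+|t+1|^p-u|t|^p. \tag{12}$$

Let $u\in[1/4,3/4]$. The function $\phi_u$ is even, and it increases on $[1,\infty)$. On $(0,1)$ its derivative has the sign of $U(t)-u$, where

$$U(t)=\frac{H(t)}{t^{p-1}},\qquad H(t)=(1+t)^{p-1}-(1-t)^{p-1}.$$

We have $U(0+)=0$, $U(1)>1$ and

$$U'(t)=(p-1)t^{-p}\big((1-t)^{p-2}-(1+t)^{p-2}\big)>0 .$$

So $\phi_u$ has exactly two minimizers $\pm t(u)$. As $p\to1$, $U(t)\to0$ for each fixed $t<1$. Hence $t(u)=1-o(1)$ and $\min\phi_u=2-u+o(1)$. The function $\chi(u)=u\,t(u)^{p-1}=H(t(u))$ satisfies

$$\chi'(u)=\frac{H'(t)}{U'(t)}=t^p\,\frac{(1-t)^{p-2}+(1+t)^{p-2}}{(1-t)^{p-2}-(1+t)^{p-2}}=1+o(1),\qquad t=t(u). \tag{13}$$

The minimum of (12) is $N(2-4x+o(1))$. It is continuous in $(p,\lambda)$. It decreases strictly in $\lambda$, because it is an attained minimum of $S_p-\lambda\|\cdot\|_p^p$. It therefore vanishes at a unique $\lambda=\lambda(p)$ in our range, and $\lambda(p)$ is continuous.

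For this $\lambda$, the inequality of Lemma 6 holds. Its equality cases are the vectors $f_s$, indexed by $s\in\{\pm1\}^N$, with $f_s(v_i)=s_i\,t(\lambda m_i)$ and optimal values on the trees.

**Centering.** Put $\delta_i=(\chi(\lambda m_i)-\chi(x))/\lambda$. By (13), $\delta_i=(1+o(1))\varepsilon_{i+1}$, so $\delta_{i+1}\ge3\delta_i>0$. Lemma 13 gives

$$\sum_v\mu(v)\xi_p(f_s(v))=m_a-m_b+\frac{\chi(x)}\lambda\sum_is_i+\sum_is_i\delta_i. \tag{14}$$

Fix $s$ with $\sum_is_i=0$. By (11), the right side is $(e^{r/K}-2+o(1))\varepsilon_K$. This is negative at $r=2N$ and positive at $r=4N$, so $f_s$ is centered at some exponent.

No other $f_{s'}$ is centered at that exponent. If $\sum_is_i'=0$, this follows because the sums $\sum_i\pm\delta_i$ are distinct. Otherwise, the term containing $\sum_is_i'$ in (14) has absolute value at least $N$, while the remaining terms sum to $o(1)$. By Lemma 6, $f_s$ is the unique second $p$-eigenvector.

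Half of the entries of $f_s$ are $1+o(1)$, and half are $-1+o(1)$. A 2-means cut therefore has cost $o(n)$, which forces its two means to be $\pm1+o(1)$. Each entry is assigned to the nearer mean, so this cut is the sign cut. Different $s$ give different cuts. ∎

### Proof of theorem 8

We begin with an inequality for concave functions.

**Lemma 14** *Let $F(p,z)$ be concave and $L$-Lipschitz on $I\times(0,\tau)$. For any $p_0<\dots<p_k$ in $I$,*

$$\int_0^\tau\sum_{i=1}^k\big|F_z(p_i,z)-F_z(p_{i-1},z)\big|\,dz\le2L\sqrt{|I|\tau}.$$

*Proof* Suppose first that $F$ is smooth. Concavity gives $F_{pp},F_{zz}\le0$ and $F_{pz}^2\le F_{pp}F_{zz}$. By the Cauchy–Schwarz inequality, the left side is at most

$$\iint|F_{pz}|\le\Big(\iint-F_{pp}\Big)^{1/2}\Big(\iint-F_{zz}\Big)^{1/2}\le(2L\tau)^{1/2}(2L|I|)^{1/2}.$$

In general, apply this to mollifications of $F$ on slightly smaller rectangles. Their restrictions to $p=p_i$ are concave and converge to $F(p_i,\cdot)$. Hence their derivatives converge wherever $F(p_i,\cdot)$ is differentiable. Fatou's lemma completes the proof. ∎

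Below, $C$ denotes constants depending only on $I$. Write

$$\lambda(p,z)=\min_{f\in\Omega}\frac{S_p^z(f)}{\operatorname{var}_p(f)},\qquad D_{uv}(p,f)=\frac{|f(u)-f(v)|^p}{\operatorname{var}_p(f)} .$$

On $\Omega$ we use the pseudometric $\operatorname{dist}(f,\tilde f)=\min(\|f-\tilde f\|_\infty,\|f-(1-\tilde f)\|_\infty)$.

**Step 1: $D$ determines $f$.** We claim that, for $p,\tilde p\in I$ and $f,\tilde f\in\Omega$,

$$\operatorname{dist}(f,\tilde f)\le C\big(\|D(p,f)-D(\tilde p,\tilde f)\|_\infty+|p-\tilde p|\big). \tag{15}$$

We have $\|D\|_\infty=1/\operatorname{var}_p(f)\ge1$ and $|f(u)-f(v)|^p=D_{uv}/\|D\|_\infty$. Therefore

$$\eta:=\max_{u,v}\Big||f(u)-f(v)|^p-|\tilde f(u)-\tilde f(v)|^p\Big|\le2\|D(p,f)-D(\tilde p,\tilde f)\|_\infty+|p-\tilde p| .$$

Choose $u_0,u_1$ with $f(u_0)=0$ and $f(u_1)=1$. After replacing $\tilde f$ by $1-\tilde f$ if necessary, we have $\tilde f(u_0)\le\eta$ and $\tilde f(u_1)\ge1-\eta$. Let $P(t)=t^p-(1-t)^p$. Comparing the distances to $u_0$ and $u_1$ gives $|P(f(v))-P(\tilde f(v))|\le2(1+p)\eta$ for every $v$. Since $P'\ge2^{1-p}$ on $[0,1]$, the claim follows.

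For fixed $p$, the function $\lambda(p,\cdot)$ is a minimum of affine functions. It is therefore concave, and differentiable almost everywhere. For every minimizer $f$, the vector $D(p,f)$ is a supergradient, so almost surely it equals $\nabla_z\lambda(p,z)$. By (15), the minimizer $f_p\in\Omega$ is then unique up to $f_p\mapsto1-f_p$. Almost surely, this holds at all rational exponents simultaneously.

**Step 2: $\lambda$ is concave up to a quadratic.** Fix a pair $\{u,v\}$, and fix all coordinates of $z$ except $z_{uv}$. At a given point with exponent $\bar p\in I$, let $f\in\Omega$ be a minimizer. Let $c\in[0,1]$ be its centering constant, and put

$$\zeta=\xi_{\bar p}(f-c),\qquad\vartheta=\operatorname{var}_{\bar p}(f),\qquad Z(s)=\sum_{x\in V}\mu(x)|\zeta(x)|^s .$$

Since $\sum\mu\zeta=0$, we have $\sum\mu\zeta\,(f-c')=\vartheta$ for every constant $c'$. Hölder's inequality gives, for all $p>1$,

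$$\frac1{\operatorname{var}_p(f)}\le h(p):=Z\Big(\frac p{p-1}\Big)^{p-1}\vartheta^{-p}.$$

Equality holds at $\bar p$, where the value of $Z$ is $\vartheta$. So the smooth function $(p,z_{uv})\mapsto S_p^z(f)h(p)$ touches $\lambda$ from above at the given point.

For $0<t\le1$, $s\ge1$ and $j\in\{0,1,2\}$, we have $t^s|\log t|^j\le1$. Hence $|Z'|,|Z''|\le1$. By (2), $h$, $h'$ and $h''$ are at most $C\vartheta^{-3}\le C\mu_*^{-3}$ in absolute value at $\bar p$. The same elementary bound shows that $S_p^z(f)$ and its partial derivatives of order at most two are bounded by $2$. Thus the gradient and the Hessian of the touching function have norm at most $L=C\mu_*^{-3}$ at the point of contact.

It follows that the continuous function

$$F(p,z_{uv})=\lambda(p,z)-L(p^2+z_{uv}^2)$$

is touched from above, at each point, by a smooth function whose Hessian there is negative definite. Such a function is concave. Otherwise, on some segment, $F$ minus its chord would have an interior minimum. The touching function minus the chord would then have a local minimum there, which is impossible. The gradients of the touching functions are supergradients of $F$, so $F$ is $CL$-Lipschitz.

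**Step 3: the length of the path.** Let $p_0<\dots<p_k$ be rational points of $I$. Apply Lemma 14 with $\tau=\sigma/n^2$, divide by $\tau$, and average over the other coordinates of $z$. The quadratic term cancels in the differences, so

$$\mathbb E\sum_i\big|D_{uv}(p_i,f_{p_i})-D_{uv}(p_{i-1},f_{p_{i-1}})\big|\le Cn\mu_*^{-3}\sigma^{-1/2}.$$

Put $\ell=\sum_i\operatorname{dist}(f_{p_i},f_{p_{i-1}})$. Summing over the pairs and using (15), we obtain

$$\mathbb E\,\ell\le Cn^3\mu_*^{-3}\sigma^{-1/2}. \tag{16}$$

**Step 4: counting cuts.** Divide $f_{p_0},\dots,f_{p_k}$ into consecutive runs. Start a new run whenever the distance from the first vector of the current run exceeds $\gamma/2$. There are at most $1+2\ell/\gamma$ runs.

The gap of a fixed cut is 2-Lipschitz with respect to $\operatorname{dist}$. So a cut that is $\gamma$-separated somewhere in a run has positive gap for the first vector of that run. It is therefore one of at most $n-1$ threshold cuts of that vector. In total there are at most $n(1+2\ell/\gamma)$ such cuts. By (16) and monotone convergence, the stated bound holds for all rational exponents in $I$ together.

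Finally, suppose that the eigenvector is unique at an irrational $p\in I$. By compactness of $\Omega$, the minimizers at nearby rational exponents converge to $f_p$ in $\operatorname{dist}$. Separation is a strict inequality, so every cut that is $\gamma$-separated by $f_p$ has already been counted. The assertion on 2-means cuts follows from Lemma 3 with $\gamma=n^{-3/2}/5$. ∎

### Proof of proposition 9

Here $C$ denotes absolute constants. Take

$$\mu(v)=\frac{2^{n+1}+2^{v-1}}{Z}\quad(v=1,\dots,n),\qquad Z=(2n+1)2^n-1 .$$

These weights sum to $1$, have distinct subset sums, and exceed $1/(n+1)$. We use the notation of the proof of Theorem 4. Since $n$ is odd, every $x_A$ lies in $[1/(2n+1),\frac12\log n]$. The values for different cuts differ by at least $2/Z$.

Fix a cut $\{A,\bar A\}$, and let $p$ be the exponent found for it in that proof. On the stated range of $x$, (5) and the estimate following it give $\rho_q'\ge n^{-C}$. Hence $\Psi_p(x)-\Psi_p(x_A)\ge n^{-C}(x-x_A)^2$. For every other cut $\{B,\bar B\}$, it follows that

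$$F(B)-\kappa\nu(\mathbf 1_B)=F(B)\Big(1-e^{-(\Psi_p(x_B)-\Psi_p(x_A))/p}\Big)\ge n^{-C}4^{-n}.$$

Suppose that $f\in\Omega$ and $\operatorname{gap}(f,A)\le1-1/(4n)$. Then the sets other than $A$ and $\bar A$ have total coefficient at least $1/(4n)$ in (4). Since $\nu(f)\le1$ and $\kappa\ge F(A)\ge n^{-C}$, we obtain $Q_p(f)\ge\lambda_2+n^{-C}4^{-n}$.

If the constant in the statement is large enough, this lower bound strictly exceeds the right side of (3). By compactness, the strict inequality persists at a nearby rational exponent. There the perturbed eigenvector is almost surely unique, and its gap at $A$ exceeds $1-1/(4n)$.

After this vector is normalized to lie in $\Omega$, the cut $\{A,\bar A\}$ has 2-means cost at most $1/(16n)$. Every other cut has a side that meets both $A$ and $\bar A$, and so costs at least $\frac12(3/4)^2$. ∎

### Proof of proposition 10

Let $e=V\setminus\{b\}$. Consider the sets $B\subseteq e\setminus\{a\}$ with

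$$D:=\mu(B)-\mu(e\setminus B)\ge4 .$$

By the central limit theorem for bounded independent summands, there are $(1-o(1))2^{n-3}$ such sets. For each of them, $n/2\le\mu(B)\le2n$, so

$$\theta:=\frac{w_1\mu(b)}{w_2\mu(B)}\in\Big[\frac1{64},\frac12\Big].$$

The function $(\mu(b)/D)^q+2\theta^q$ exceeds $1$ at $q=1/6$ and is less than $1$ at $q=2$. Choose $p\in(3/2,7)$ at which it equals $1$, and put $\lambda=2^{p-1}w_1/\mu(B)$. Lemma 13 applies to the vertex $b$, with $\tau=2\theta^q$ and $\Phi(\mu(b))=D$.

Let $\mathcal F$ consist of $\mathbf 1_{\{b\}}$ and the vectors with $\max_ef=1$ and $\min_ef=-1$. The inequality of Lemma 6 is strict for $\mathbf 1_{\{b\}}$, since $\tau<1$. For the other vectors,

$$S_p(f)-\lambda\|f\|_p^p\ge2^pw_1-\lambda\Big(\sum_{v\in e}\mu(v)|f(v)|^p+D|f(a)|^p\Big)\ge2^pw_1-\lambda(\mu(e)+D)=0 .$$

Equality holds exactly when $|f|=1$ on $e$ and $f(b)=(D/\mu(b))^qf(a)$. We may take $f(a)=1$. Let $B'$ be the set where $f=-1$. The centering equation reads $\mu(e)-2\mu(B')+D=0$, which holds exactly when $B'=B$.

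By Lemma 6, the eigenvector is unique and has sign cut $\{B,\bar B\}$. Since $D\le2(n-2)$ and $q<2$, its gap is $2/(1+f(b))>1/(2n^2)$. ∎

### Proof of corollary 11

For part 1, label $a$ by $1$, label $b$ by $-1$, and label the $v_i$ independently and uniformly. Given the sample, at least $n/2-2$ of these labels are unseen and independent of the output. With probability $1-o(1)$, both orientations of the output therefore misclassify at least $(1/4-o(1))n$ vertices. Also with probability $1-o(1)$, Step 5 of the proof of Theorem 5 gives a 2-means cut that agrees with the labels outside $a$. Averaging over the labelings gives the claim.

For part 2, Theorem 8 and Markov's inequality show that, with probability at least $1-\delta/2$, at most

$$K=10\,C_I\,n^{11/2}\mu_*^{-3}\sigma^{-1/2}\delta^{-1}$$

cuts appear in $I$ as 2-means cuts. Condition on such a perturbation. By Hoeffding's inequality, the sample errors of all their orientations are within $\varepsilon/2$ of the true errors, except with probability at most $4Ke^{-k\varepsilon^2/2}$. Since $2\le n\le1/\mu_*$, the stated sample size makes this at most $\delta/2$. ∎
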